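# An exact cooling criterion for the Metropolis EM algorithm on a compact parameter space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Metropolis EM (MEM) algorithm of Gaetan and Yao seeks the global maximum of an incomplete data likelihood by using $m_k$ imputations at iteration $k$. It is known to converge for regular schedules that stay below a small multiple of $\log k$. We give a condition on an arbitrary non-decreasing, unbounded schedule that is both necessary and sufficient. We assume a continuous model on a compact convex subset of $\mathbb R^p$, and a fixed symmetric proposal with a bounded, lower semicontinuous density that is positive on the diagonal. The likelihood has finitely many local maxima, non-degenerate and distinguishable in case of ties, at least two of which can trap the algorithm. The barriers are given by a Chernoff information between complete data densities. If the complete data log-likelihood is strongly concave and the model is smooth and non-degenerate, the condition becomes $\sum_k m_k^{-p/2}e^{-Dm_k}=\infty$, where $D$ is the mountain-pass depth of the negative log-likelihood. The borderline schedule $m_k=D^{-1}\log k+O(1)$ then succeeds exactly when $p\le2$. An example shows that without concavity both the barrier and the power of $m_k$ can change.

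**Keywords:** Incomplete data, Simulated annealing, Chernoff information, Metastability.

## 1 Introduction

In an incomplete data model the observation $y$ comes with an unobserved part $z$. Write $f_\theta(z)=f(y,z;\theta)$ for the complete data density, where $\theta\in\Theta\subset\mathbb R^p$. The likelihood and the conditional density of $z$ are
$$g(\theta)=\int f_\theta(z)\,dz,\qquad h_\theta=f_\theta/g(\theta).$$
The function $g$ is often intractable and multimodal. The EM algorithm (Dempster *et al.*, 1977) and its usual stochastic variants (Wei and Tanner, 1990; Delyon *et al.*, 1999) avoid evaluating it, but their guarantees are local.

Gaetan and Yao (2002, 2003) proposed a global method, the MEM algorithm. We refer to the 2002 version as [GY]. Iteration $k$ draws $m_k$ imputations of $z$ and uses them in one Metropolis step, so that $m_k$ acts as an inverse temperature. Theorem 1 of [GY] assumes that $\Theta$ is compact and that the global maxima are finitely many, interior and non-degenerate. It gives weak convergence to a measure on these maxima for sufficiently regular schedules with
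$$m_k\le\frac{\log(k+2)}{(1+\varepsilon)s\Delta},\qquad \Delta=-\log\inf_\theta\int h_\theta(z)\inf_{\theta',\theta''}\frac{f_{\theta'}(z)}{f_{\theta''}(z)}\,dz. \tag{1·1}$$
Here $s$ is a number of steps after which the proposal kernels contract uniformly in total variation.

This condition is far from necessary. The constant $\Delta$ is at least the whole range of $\log g$ on $\Theta$, and (1·1) excludes even the schedule used in the first experiment of [GY]. The aim of this paper is to determine exactly which schedules work. We consider a continuous model on a compact convex set, with proposals that have a density component near the diagonal, and prove three results.

1. Under the assumption of [GY] on the global maxima, $s\Delta$ can be replaced by a constant $D\le\Delta$ defined through Chernoff information, and by no smaller constant (Proposition 1; if $D=0$, any positive constant will do).
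2. Suppose that the proposal is fixed with a bounded density, that there are finitely many local maxima, non-degenerate and distinguishable in case of ties, and that $D>0$. For every non-decreasing, unbounded schedule, convergence is then equivalent to the divergence of certain series of capacities (Theorem 1). This settles the critical scale as well.
3. If in addition $\log f_\theta(z)$ is strongly concave in $\theta$ and the model is smooth and non-degenerate, the criterion is
$$\sum_k m_k^{-p/2}e^{-Dm_k}=\infty, \tag{1·2}$$
and $D$ does not depend on the proposal (Theorem 2).

We do not require $\Delta<\infty$, and the criterion needs no regularity of the schedule. Our proposals include the Gaussian random walk, but they are less general than those allowed in [GY]. As in the theorem of [GY], the imputations are exact and independent.

Section 2 reviews earlier work. Section 3 recalls the algorithm and identifies its barriers. The convergence analysis is in Section 4, and Section 5 treats two examples.

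## 2 Known results on annealing algorithms

### Annealing by multiple imputation

The theorem of [GY] adapts the contraction estimates of Haario and Saksman (1991), and we know of no later sharpening of it. Replicated missing data are also used to raise the likelihood to a power by Doucet *et al.* (2002), Jacquier *et al.* (2007) and Johansen *et al.* (2008). These papers study other samplers.

### Annealing with a known energy

On a finite set, Hajek (1988) proved that annealing concentrates on the global minima if and only if $\sum_k e^{-d/T_k}=\infty$. Here $T_k$ is the temperature and $d$ is the largest depth of a non-global minimum. Holley and Stroock (1988) and Holley *et al.* (1989) obtained the critical constant from the spectral gap, for finite chains and for diffusions. Finite chains with general transition costs are studied by Trouvé (1996). Proposition 1 is the counterpart of these results for MEM, and Lemma 2 follows the path argument of Holley and Stroock.

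On a compact set, ordinary Metropolis annealing with a proposal density bounded below finds the global minimum under every schedule (Bélisle, 1992). We shall see that this is false for MEM.

### The critical scale

Ratios of a capacity to the mass of a well describe transition rates at a fixed temperature (Bovier *et al.*, 2004). The closest result to ours is Theorem 2.6 of Wang and Zhu (2026); see also Miclo (1995). It concerns a Langevin diffusion with two wells of equal energy and a two-parameter family of critical schedules. The integrals of these ratios decide whether crossings go on for ever.

Theorem 1 uses the same kind of ratio. It concerns a different dynamics, any finite number of wells at any energies, and all monotone schedules, and it identifies the limit law. Its last step uses a condition of the infinite flow type (Touri and Nedić, 2014) and a concave majorant in the manner of Lovász and Simonovits (1993).

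## 3 MEM: the algorithm and its barriers

Let $\lambda$ be normalized Lebesgue measure on $\Theta$. The proposal kernels $Q_k$ are symmetric, meaning that $\lambda(d\theta)Q_k(\theta,d\theta')$ is a symmetric measure. A *schedule* is a non-decreasing, unbounded sequence $(m_k)$ of positive integers.

**The MEM algorithm.** Given $\theta_{k-1}$:

1. Draw $Z_1,\dots,Z_{m_k}$ independently from $h_{\theta_{k-1}}$, and independently draw $\theta'$ from $Q_k(\theta_{k-1},\cdot)$.
2. Set $\theta_k=\theta'$ with probability $1\wedge\prod_j f_{\theta'}(Z_j)/f_{\theta_{k-1}}(Z_j)$, and $\theta_k=\theta_{k-1}$ otherwise.

Two hypotheses are in force throughout.

**Hypothesis 1** *The set $\Theta$ is compact and convex with non-empty interior, $g>0$, and $\theta\mapsto f_\theta$ is continuous into $L^1(dz)$.*

**Hypothesis 2** *There is a symmetric, bounded, lower semicontinuous function $q\ge0$ on $\Theta^2$, positive on the diagonal, such that every $Q_k(\theta,\cdot)$ dominates $q(\theta,\cdot)\lambda$ and is carried by $\{q(\theta,\cdot)>0\}$.*

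By Scheffé's lemma, the continuity in Hypothesis 1 holds if $g$ and the maps $\theta\mapsto f_\theta(z)$ are continuous. We call the proposal *fixed* if every $Q_k(\theta,\cdot)$ equals $q(\theta,\cdot)\lambda$ off the point $\theta$. An example is a Gaussian random walk whose moves out of $\Theta$ are rejected.

Multiplying $f$ by a constant, we take $\max g=1$. Set
$$H=-\log g,\qquad \nu_m=e^{-mH}\lambda,\qquad \pi_m=\nu_m/\nu_m(\Theta),$$
and fix a global maximizer $\theta^*$ of $g$. We call $H$ the energy. Open sets and boundaries are relative to $\Theta$, and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The letters $c,C$ denote positive constants that may change from line to line.

A local maximum of $g$ is *regular* if it is interior to $\Theta$ and $H$ is $C^2$ near it with positive definite Hessian. We only consider cases where the global maximum is unique, or where all global maxima are regular. By Laplace's method, $\pi_m$ then has a weak limit $\pi_\infty$. It is a point mass in the first case, and has weights proportional to $(\det\nabla^2H)^{-1/2}$ in the second. Let $\mu_k$ be the law of $\theta_k$. We say that **MEM converges** if $\mu_k\to\pi_\infty$ weakly for every starting time and every initial law.

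Let $P_k$ be the kernel of iteration $k$, and write $m=m_k$. As observed in [GY], a proposal $\theta'$ made from $\theta$ is accepted with probability $e^{mH(\theta)}A_m(\theta,\theta')$, where
$$A_m(\theta,\theta')=\int f_\theta^{\otimes m}\wedge f_{\theta'}^{\otimes m}.$$
Hence $P_k$ is reversible for $\nu_m$. The decay of $A_m$ is governed by the information of Chernoff (1952),
$$W(\theta,\theta')=-\log\inf_{0<t<1}\rho_t,\qquad \rho_t=\int_{\{f_\theta f_{\theta'}>0\}}f_\theta^{1-t}f_{\theta'}^{t}\,dz. \tag{3·1}$$

**Lemma 1** *The function $W:\Theta^2\to[0,\infty]$ is symmetric and continuous. It satisfies $W(\theta,\theta')\ge H(\theta)\vee H(\theta')$, with equality on the diagonal, and $A_m\le e^{-mW}$ for all $m$. If $W(\theta,\theta')<w<\infty$, then $A_m\ge e^{-mw}$ on a fixed neighbourhood of $(\theta,\theta')$ for all large $m$.*

**Proof.** We first recall Chernoff's argument. If $f_\theta f_{\theta'}=0$ almost everywhere, then $A_m=0$ and $W=\infty$. Otherwise let $t$ minimize $\rho_t$ on $[0,1]$. Let $S_m$ be a sum of $m$ independent copies of $\log(f_{\theta'}/f_\theta)(Z)$, where $Z$ has density $f_\theta^{1-t}f_{\theta'}^t/\rho_t$ on $\{f_\theta f_{\theta'}>0\}$. Then
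$$A_m=e^{-mW}\,E\big[e^{-tS_m}\wedge e^{(1-t)S_m}\big]. \tag{3·2}$$
The expectation is at most 1. The mean of $S_1$ is zero if $0<t<1$, non-negative if $t=0$, and non-positive if $t=1$. By the law of large numbers the expectation is $e^{-o(m)}$. Thus $W=\inf_m(-m^{-1}\log A_m)$. The comparison with $H$ follows from $A_m\le g(\theta)^m\wedge g(\theta')^m$.

Each $A_m$ is continuous, and so is each $\rho_t$ with $0<t<1$, by Hölder's inequality. Therefore $W$ is both an infimum and a supremum of continuous functions, and is continuous.

Finally, if $W(\theta,\theta')<w'<w$, there is a $j$ such that $A_j\ge e^{-jw'}$ and $A_1\ge c$ near $(\theta,\theta')$. Since $A_{m+n}\ge A_mA_n$, we get $A_m\ge ce^{-mw'}$ there. ∎

A *route* from $\theta$ to $\theta'$ is a sequence $\theta=a_0,\dots,a_l=\theta'$, $l\ge1$, with $q(a_{i-1},a_i)>0$ for all $i$. Define
$$L(\theta,\theta')=\inf_{\text{routes}}\max_iW(a_{i-1},a_i),\qquad D=\max_\theta\,[L(\theta,\theta^*)-H(\theta)]. \tag{3·3}$$
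The function $L$ is symmetric, $L(\theta,\theta)=H(\theta)$, and
$$H(\theta)\vee H(\theta'')\le L(\theta,\theta'')\le L(\theta,\theta')\vee L(\theta',\theta''). \tag{3·4}$$

By compactness, $q$ is bounded below near the diagonal, and $W(\theta,\theta')-H(\theta)\to0$ uniformly as $|\theta-\theta'|\to0$. It follows that $L$ is continuous. It also follows that $L$ is at most the *mountain-pass height*, which is the infimum over continuous paths from $\theta$ to $\theta'$ of the maximum of $H$ on the path. By (3·4),
$$L(\theta,\theta')\le D+H(\theta)+H(\theta'), \tag{3·5}$$
so $D$ does not depend on the choice of $\theta^*$. Taking $\theta=\theta''=\theta^*$ in (1·1) gives $e^{-\Delta}\le g(\theta')$ for every $\theta'$. Hence
$$D\le\max H\le\Delta. \tag{3·6}$$

For $x\in\Theta$ and $d>0$, let $R(x,d)=\{\theta:L(x,\theta)<H(x)+d\}$. This is an open neighbourhood of $x$. Any move out of it with $q>0$ has $W\ge H(x)+d$, so
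$$\int_{R(x,d)}P_k\big(\theta,R(x,d)^c\big)\,\nu_m(d\theta)\le e^{-m(H(x)+d)}. \tag{3·7}$$

## 4 Convergence of the MEM algorithm

The iterations with $m_k=m$ form *stage* $m$. Let $n_m\ge0$ be their number, and let $\xi_m$ be the state at the beginning of this stage. Terms $o(1)$ and $o(m)$ in an exponent refer to $m\to\infty$. They are uniform in the points, the functions and the schedule involved. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\nu_m)$.

### 4·1 *Estimates for the kernels $P_k$*

The kernel $P_k$ dominates
$$J_m(\theta,d\theta')=e^{mH(\theta)}A_m(\theta,\theta')q(\theta,\theta')\lambda(d\theta').$$
We realize a step by first choosing between $J_m$ and $P_k-J_m$, and call a step made with $J_m$ a *jump*. Set
$$\mathcal E_m(u)=\frac12\iint[u(\theta)-u(\theta')]^2A_m\,q\,d\lambda\,d\lambda.$$
Then $\langle u,(I-P_k)u\rangle\ge\mathcal E_m(u)$, with equality for a fixed proposal.

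**Lemma 2** *For all $u\in L^2(\lambda)$ and $\theta\in\Theta$,*
$$\iint[u(a)-u(b)]^2e^{-mL(a,b)}\lambda(da)\lambda(db)\le e^{o(m)}\mathcal E_m(u), \tag{4·1}$$
$$J_m(\theta,\Theta)\ge e^{-o(m)},\qquad \langle u,(I+P_k)u\rangle\ge e^{-o(m)}\|u\|_2^2. \tag{4·2}$$
*Given a jump from $\theta$, the new state has $\nu_m$-density at most $e^{m(H(\theta)+o(1))}$.*

**Proof.** Fix $\varepsilon>0$ and a pair $(a,b)$. Choose a route from $a$ to $b$ on which $W<L(a,b)+\varepsilon$. By Lemma 1, its points have neighbourhoods $U_0,\dots,U_l$ such that $qA_m\ge e^{-m(L(a,b)+2\varepsilon)}$ on each $U_{i-1}\times U_i$ for large $m$. We may also take $L\ge L(a,b)-\varepsilon$ on $U_0\times U_l$. For independent points $X_i$ uniform on $U_i$,
$$E[u(X_0)-u(X_l)]^2\le l\sum_iE[u(X_{i-1})-u(X_i)]^2\le Ce^{m(L(a,b)+2\varepsilon)}\mathcal E_m(u).$$
So $U_0\times U_l$ contributes at most $Ce^{3\varepsilon m}\mathcal E_m(u)$ to the integral in (4·1). Finitely many such sets cover $\Theta^2$, which proves (4·1).

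Next cover $\Theta$ by finitely many open sets $U$ with $qA_m\ge e^{-m(\inf_UH+\varepsilon)}$ on $U^2$ for large $m$. Then $J_m(\theta,\Theta)\ge\lambda(U)e^{-m\varepsilon}$ on $U$, and
$$\langle u,(I+P_k)u\rangle\ge\frac12\iint_{U^2}[u(\theta)+u(\theta')]^2qA_m\,d\lambda\,d\lambda\ge\lambda(U)e^{-m\varepsilon}\int_Uu^2d\nu_m.$$
Summing over $U$ gives (4·2). The density bound follows because $q$ is bounded and $A_m(\theta,\theta')\le e^{-mH(\theta')}$. ∎

The next lemma confines the chain over any number of stages. Comparing $\nu_m$ with $\nu_{m+1}$ directly would lose a factor at each stage. We avoid this by letting the exponent of a norm vary with the temperature, a device used in another form by Holley *et al.* (1989).

**Lemma 3** *Let $x\in\Theta$, and let $b,d,\varepsilon>0$ satisfy $b+2\varepsilon\le d$. Put $R=R(x,d)$. Let $t\le t'$, and suppose that $n_m\le e^{bm}$ for $t\le m<t'$ and that $\xi_t$ has law $\nu_t(\cdot\mid R)$. With probability at least $1-Ce^{-t\varepsilon/2}$, the chain stays in $R$ during these stages and $H(\xi_{t'})<H(x)+\varepsilon$. The constant $C$ does not depend on $t$, $t'$ or the schedule.*

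**Proof.** Put $\alpha=H(x)+\varepsilon$. Let $\psi_m(\theta)$ be the probability that stage $m$, started at $\theta$, contains a step from $R$ to $R^c$. By the invariance of $\nu_m$ and (3·7), $\nu_m(\psi_m)\le e^{-m(\alpha+\varepsilon)}$ for $t\le m<t'$. Define
$$E_m=\{\psi_m>e^{-m\varepsilon}\}\quad(t\le m<t'),\qquad E_{t'}=\{H\ge\alpha\}.$$
Then $\nu_m(E_m)\le e^{-m\alpha}$ for $t\le m\le t'$.

Let $\phi_m(\theta)$ be the probability that $\xi_j\in E_j$ for some $j\in[m,t']$, given $\xi_m=\theta$. If $\Pi_m$ is the kernel of the whole stage $m$, then $\phi_m=1_{E_m}\vee\Pi_m\phi_{m+1}$, with $\phi_{t'+1}=0$. Set
$$r_m=e^\alpha\big\|e^{-H}\phi_m^{1/t}\big\|_{L^m(\lambda)}.$$
Since $m/t\ge1$ and $\nu_m\Pi_m=\nu_m$, Jensen's inequality gives
$$r_m^m=e^{m\alpha}\nu_m(\phi_m^{m/t})\le1+e^{m\alpha}\nu_m(\phi_{m+1}^{m/t})\le1+r_{m+1}^m.$$
The last step holds because $L^m(\lambda)$ norms increase with $m$.

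The numbers $\bar r_m=r_m\vee e^{\varepsilon/4}$ therefore satisfy $\bar r_m\le\bar r_{m+1}(1+e^{-m\varepsilon/4})^{1/m}$. Hence
$$e^{t\alpha}\nu_t(\phi_t)=r_t^t\le e^{t\varepsilon/4}\prod_{m\ge t}(1+e^{-m\varepsilon/4})\le Ce^{t\varepsilon/4}.$$
As $\nu_t(R)\ge ce^{-t(H(x)+\varepsilon/4)}$, the probability that some $\xi_m$ lies in $E_m$ is at most $Ce^{-t\varepsilon/2}$. Exits during stages that start outside $E_m$ have total probability at most $\sum_{m\ge t}e^{-m\varepsilon}$. ∎

These two lemmas already give the best constant in (1·1). The regularity condition below is that of Condition 4(b) in [GY], and $[\,\cdot\,]$ is the integer part.

**Proposition 1** *Assume Hypotheses 1 and 2, and that all global maxima are regular.*

*(a) Let $D'\ge D$, $D'>0$ and $0<\varepsilon<1$. If*
$$m_k\le\frac{\log(k+2)}{(1+\varepsilon)D'}\ \text{ for large }k,\qquad \frac{m_{[k-k^{1-\varepsilon/2}]}}{m_k}\to1,$$
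*then MEM converges, and $\|\mu_k-\pi_{m_k}\|\to0$.*

*(b) If $\sum_ke^{-bm_k}<\infty$ for some $b<D$, then MEM does not converge.*

**Proof.** (a) We have $\nu_m(\Theta)=e^{-o(m)}$. By (3·5), (4·1) and (4·2), $P_k$ has norm at most $1-e^{-m(D+o(1))}$ on the functions of mean zero.

Since $1-\varepsilon/2>1/(1+\varepsilon)$, the time interval $([k-k^{1-\varepsilon/2}],k]$ contains at least $e^{m(D+c)}$ steps of a single stage $m$. A jump occurs in the first half of these steps with probability tending to 1, and it produces a density at most $e^{Cm}$. After the second half, the law is therefore within $o(1)$ of $\pi_m$.

Since $\nu_{j+1}\le\nu_j$, we have $\|\pi_j-\pi_{j+1}\|\le\log[\nu_j(\Theta)/\nu_{j+1}(\Theta)]$. Hence
$$\|\mu_k-\pi_{m_k}\|\le o(1)+\log[\nu_m(\Theta)/\nu_{m_k}(\Theta)].$$
This tends to 0, because $\nu_m(\Theta)\sim Cm^{-p/2}$ and $m/m_k\to1$.

(b) Here $n_m\le e^{bm}$ for large $m$. Let $x$ attain the maximum in (3·3). By Lemma 3, a suitable start at a late stage keeps the chain in $R(x,D)$ for ever, with probability as close to 1 as we wish. By (3·4), this set is disjoint from the neighbourhood $R(\theta^*,H(x)+D)$ of $\theta^*$. But $\pi_\infty(\{\theta^*\})>0$. ∎

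### 4·2 *The traps and their capacities*

From now on we add the following assumption.

**Hypothesis 3** *The proposal is fixed, and $g$ has finitely many local maxima on $\Theta$. If two of them, $x\ne x'$, have the same likelihood, then both are regular and $f_x\ne f_{x'}$ in $L^1(dz)$.*

No smoothness is required when the local maxima have distinct likelihoods. We write $K=K_m$ for the common kernel of the steps in stage $m$. A point $x$ is a *trap* if $L(x,\theta)>H(x)$ for all $\theta\ne x$. Let $T$ be the set of traps, and $T_\alpha$ the set of those with energy $\alpha$.

**Lemma 4** *For every $\theta$ there is a trap $x$ with $L(\theta,x)=H(\theta)$. Every trap is a local minimum of $H$, and every global minimum is a trap.*

**Proof.** For $\varepsilon>0$ consider the compact set $F_\varepsilon=\{L(\theta,\cdot)\le H(\theta)+\varepsilon\}$. A minimizer of $H$ on $F_\varepsilon$ has energy at most $H(\theta)$. By (3·4) it has a neighbourhood inside $F_\varepsilon$, so it is a local minimum of $H$. As there are finitely many of these, one point $x$ is a minimizer for arbitrarily small $\varepsilon$. Then $L(\theta,x)=H(\theta)$.

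Every point of $F=\{L(x,\cdot)=H(x)\}$ is also such a minimizer. Thus $F$ is a finite set of local minima of energy $H(x)$. Suppose that $F\ne\{x\}$. The compact sets $\{L(x,\cdot)\le H(x)+\varepsilon\}$ decrease to $F$. So nearly optimal routes from $x$ to another point of $F$ stay arbitrarily close to $F$, and contain a move between the neighbourhoods of two distinct points of $F$. In the limit, $W(x',x'')\le H(x)$ for some $x'\ne x''$ in $F$. But $f_{x'}$ and $f_{x''}$ are distinct with equal integrals, so $\rho_{1/2}<e^{-H(x)}$. This contradiction shows that $x$ is a trap.

If $\theta$ is a trap, then $x=\theta$, so $\theta$ is a local minimum. If $\theta$ is a global minimum, then $L(x,\theta)=0=H(x)$, so again $x=\theta$. ∎

By (3·4), the maximum defining $D$ is attained at a trap. In particular, $D>0$ if and only if there are at least two traps.

Fix $\eta>0$ such that $L(x,x')\ge H(x)+\eta$ for all distinct traps $x,x'$. For $x\in T$ set
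$$B_x=R(x,\eta),\qquad V_m(x)=\nu_m(B_x),\qquad \pi_m^x=\nu_m(\cdot\mid B_x).$$
By (3·4), the wells $B_x$ are disjoint, and the trap that Lemma 4 assigns to a point of $B_x$ is $x$. Hence $H=L(x,\cdot)$ on $B_x$, and $x$ is the only minimizer of $H$ on the closure of $B_x$. Consequently $V_m(x)=e^{-m(H(x)+o(1))}$. For traps of equal energy, $V_m(x)/V_m(x')$ has a finite positive limit by Laplace's method.

Let $x,x'$ be traps, possibly equal. For $\theta\in B_x$ and $\theta'\in B_{x'}$, (3·4) gives
$$L(\theta,\theta')\le L(x,x')+[H(\theta)-H(x)]+[H(\theta')-H(x')].$$
Thus (4·1) yields
$$\iint[u(\theta)-u(\theta')]^2\pi_m^x(d\theta)\pi_m^{x'}(d\theta')\le e^{m(L(x,x')+o(1))}\mathcal E_m(u). \tag{4·3}$$
For $x=x'$ this bounds the variance of $u$ in one well. For $x\ne x'$ define the *capacity*
$$\operatorname{cap}_m(x,x')=\inf\{\mathcal E_m(u):\pi_m^x(u)-\pi_m^{x'}(u)=1\}.$$
It satisfies
$$e^{-m(L(x,x')+o(1))}\le\operatorname{cap}_m(x,x')\le e^{-mL(x,x')}. \tag{4·4}$$
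The lower bound comes from (4·3). For the upper bound, take the indicator of $\{L(x,\cdot)<L(x,x')\}$ and use (3·7).

Given a schedule, we draw an **arrow** $x\to x'$ between distinct traps when
$$H(x')\le H(x)\qquad\text{and}\qquad\sum_k\frac{\operatorname{cap}_{m_k}(x,x')}{V_{m_k}(x)}=\infty. \tag{4·5}$$
Between traps of equal energy, every arrow can be reversed.

### 4·3 *Reduction to a finite chain*

Fix $0<\delta\le\eta/5$ and put $N_m=\lceil e^{3\delta m}\rceil$. Stage $m$ is *long* if $n_m\ge N_m$, and *short* otherwise. The *core* of a well is
$$B_x^\circ=R(x,\delta)=B_x\cap\{H<H(x)+\delta\}.$$
We write $\zeta_m$ for any quantity that is $O(e^{-cm})$, uniformly in the starting point and the schedule. We write $\approx$ for equality up to $\zeta_m$, in total variation in the case of measures.

For large $m$ and $n\ge N_m/4$,
$$n\,\mathcal E_m(K^nu)\le\langle u,(I-K^n)u\rangle\le n\,\mathcal E_m(u). \tag{4·6}$$
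By the spectral theorem it suffices to check that $n(1-s)s^{2n}\le1-s^n\le n(1-s)$ on the spectrum of $K$. The second inequality holds on $[-1,1]$, and the first on $[0,1]$. On the negative part of the spectrum, (4·2) gives $|s|^n\le1/(4n)$, which implies the first inequality there too.

**Lemma 5** *The following estimates hold.*

*(a) $K^n(\theta,\cdot)\approx\pi_m^x$ for $\theta\in B_x^\circ$ and $N_m/2\le n\le N_m$.*

*(b) $K^n(\theta,\cdot)\approx\sum_{x\in T}K^n(\theta,B_x)\pi_m^x$ for $\theta\in\Theta$ and $n\ge N_m$.*

*(c) $\pi_m^xK^n\approx\pi_m^x$ for $n\le N_m+1$.*

**Proof.** By (4·2), from any point the first jump occurs by time $N_m/4$, except with probability $\zeta_m$. Until then the chain does not move.

(a) Condition on the time of this jump. The new state has $\nu_m$-density $u\le e^{m(H(x)+\delta+o(1))}$, and the later densities $K^iu$ obey the same bound. Moves out of $B_x$ have $W\ge H(x)+\eta$, so the jump itself leaves $B_x$ with probability at most $e^{m(\delta-\eta+o(1))}$. By (3·7), an exit during the next $N_m$ steps has probability at most $e^{m(4\delta-\eta+o(1))}$. Both are $\zeta_m$.

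Let $i\in[N_m/4,N_m]$ be the remaining time. On $B_x$, the final law has density $V_m(x)K^iu$ with respect to $\pi_m^x$. We have just seen that the mean of this density is $1-\zeta_m$. By (4·3), (4·6) and $\|u\|_2^2\le\sup u$, its variance is at most
$$V_m(x)^2e^{m(H(x)+o(1))}\,\frac{2\sup u}{i}\le e^{-m(2\delta-o(1))}.$$
This proves (a).

(b) Let $u$ vanish on the cores, and let $0<\varepsilon<\delta$. If $x$ is the trap assigned to $\theta$ by Lemma 4, then $L(\theta,\cdot)\le H(\theta)+\varepsilon$ on $R(x,\varepsilon)$, where $u=0$. As $\varepsilon$ is arbitrary, (4·1) gives $\|u\|_2^2\le e^{o(m)}\mathcal E_m(u)$. With (4·2), this shows that the kernel killed on the cores has norm at most $1-e^{-o(m)}$.

The density after the first jump is at most $e^{Cm}$. So a core is reached by time $N_m/2$, except with probability $\zeta_m$. By (a) and the strong Markov property, $K^{N_m}(\theta,\cdot)$ is within $\zeta_m$ of a mixture of the $\pi_m^x$. For larger $n$, apply this to the last $N_m$ steps. Evaluating on $B_x$ identifies the weights.

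(c) Since $\pi_m^xK^n\le\nu_m/V_m(x)$, the distance equals $\pi_m^xK^n(B_x^c)$. By (3·7) this is at most $ne^{-m(H(x)+\eta)}/V_m(x)=\zeta_m$. ∎

For a long stage $m$, let $\bar n_m$ be the even number in $\{n_m,n_m+1\}$, and set
$$G_m(x,x')=\pi_m^xK^{\bar n_m}(B_{x'}).$$
The matrix $V_m(x)G_m(x,x')=\langle1_{B_x},K^{\bar n_m}1_{B_{x'}}\rangle$ is symmetric and non-negative definite. In particular, $G_m(x,x')\le V_m(x')/V_m(x)=\zeta_m$ if $H(x')>H(x)$.

Replace these upward entries by zero, and increase the diagonal so as to obtain a stochastic matrix $M_m$ on $T$. By Lemma 5(b), $M_m\approx G_m$. The block of $M_m$ on each $T_\alpha$ is self-adjoint and non-negative definite for the weights $V_m$. The block on $T_0$ is stochastic.

**Lemma 6** *Suppose that $\xi_{t+1}$ has law $\sum_x\beta_x\pi_t^x$, and let $t_1<t_2<\cdots$ be the long stages after stage $t$. Uniformly in $j$, the law of $\xi_{t_j+1}$ is within $\zeta_t$ of*
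$$\sum_x(\beta M_{t_1}\cdots M_{t_j})_x\,\pi_{t_j}^x.$$
*If there is no long stage after $t$, the chain stays in its well for ever with probability $1-\zeta_t$.*

**Proof.** We may start from $\pi_t^x$, which is at most $e^\eta\pi_{t+1}^x$. Apply Lemma 3 from stage $t+1$, with $b=3\delta$, $d=\eta$ and $\varepsilon=\delta$. This gives the last assertion. It also shows that $\xi_m\in B_x^\circ$ with probability $1-\zeta_t$, where $m=t_1$. For $\theta\in B_x^\circ$, parts (a), (c) and (b) of Lemma 5 give in turn
$$K^{n_m}(\theta,\cdot)\approx\pi_m^xK^{n_m-N_m}\approx\pi_m^xK^{\bar n_m}\approx\sum_{x'}M_m(x,x')\pi_m^{x'}.$$
Now iterate. The errors add up to at most $C\sum_{i\ge t}e^{-ci}$. ∎

For a set $S$ of traps, put $F_m(S)=\sum_{x\in S}[1-M_m(x,S)]$.

**Lemma 7** *Let $S\subset T_\alpha$ be non-empty. The sum of $F_m(S)$ over the long stages is infinite if and only if some arrow leaves $S$.*

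**Proof.** Let $x\in S$ and $x'\in T\setminus S$ with $H(x')\le\alpha$. Put $\gamma_m=\operatorname{cap}_m(x,x')/V_m(x)$, so that the series in (4·5) is $\sum_mn_m\gamma_m$. By (4·4), $\gamma_m\le e^{-m(\eta-o(1))}$. The short stages therefore contribute a finite amount. For a long stage write $n=\bar n_m$.

Suppose first that $\sum F_m(S)<\infty$. Let $\chi$ be the indicator of the union of the wells of $S$, and let $u=K^n\chi$. Then $\pi_m^x(u)=G_m(x,S)\ge1-F_m(S)-\zeta_m$. By symmetry, $\pi_m^{x'}(u)=G_m(x',S)\le CF_m(S)$. For large $m$ these two means differ by at least $1/2$, so (4·6) gives
$$n\operatorname{cap}_m(x,x')\le4\langle\chi,(I-K^n)\chi\rangle=4\sum_{a\in S}V_m(a)[1-G_m(a,S)].$$
Thus $n_m\gamma_m\le CF_m(S)+\zeta_m$, and there is no arrow $x\to x'$.

Conversely, for large $m$ choose $u$ with $\pi_m^x(u)=1$, $\pi_m^{x'}(u)=0$ and $\mathcal E_m(u)\le2\operatorname{cap}_m(x,x')$. By (4·3) and (4·4), the variance of $u$ is $\zeta_m$ under both measures. Run a chain $(X_i)$ with kernel $K$ from $\pi_m^x$. By Chebyshev's inequality and Lemma 5(b),
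$$P\{u(X_0)\ge2/3\}\ge1-\zeta_m,\qquad P\{u(X_n)\le1/3\}\ge M_m(x,x')-\zeta_m.$$
By (4·6), $E[u(X_0)-u(X_n)]^2\le2n\mathcal E_m(u)/V_m(x)\le4n\gamma_m$. Hence $M_m(x,x')\le36n\gamma_m+\zeta_m$. If no arrow leaves $S$, summing over $m$, $x$ and $x'$ gives $\sum F_m(S)<\infty$. ∎

The reversible measures of the finite chain converge, but we do not know that their increments are summable. The next lemma does not need this.

**Lemma 8** *Let $(M_j)$ be substochastic matrices on a finite set. Suppose that $M_j$ is self-adjoint and non-negative definite in $\ell^2(w_j)$, where the probability vectors $w_j$ converge to a strictly positive vector $v$. Let $\beta_j=\beta_0M_1\cdots M_j$ for a probability vector $\beta_0$, and define $F_j(S)$ as above.*

*(a) If $\sum_jF_j(S)=\infty$ for every non-empty $S$, then $\beta_j\to0$.*

*(b) If the $M_j$ are stochastic and $\sum_jF_j(S)=\infty$ for every non-empty proper subset $S$, then $\beta_j\to v$.*

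**Proof.** For $\gamma>0$ set $\Phi(t)=\gamma t(3-t)$ in case (a), and $\Phi(t)=t+\gamma t(1-t)$ in case (b). Call $\gamma$ *admissible* if
$$s_j(S):=\Phi(v(S))-\beta_j(S)\ge0\quad\text{for all }S\text{ and all large }j.$$
Large values of $\gamma$ are admissible. It suffices to show that arbitrarily small values are admissible too.

Fix an admissible $\gamma$, a set $S$ and a large $j$. Put
$$\psi=M_j1_S,\qquad F=\sum_x|\psi(x)-1_S(x)|,\qquad \kappa=w_j(1_S-\psi),\qquad \sigma=w_j\big(\psi(1-\psi)\big).$$
Then $F\ge F_j(S)$ and $\kappa\ge0$, with $\kappa=0$ in case (b). Since $M_j^2\le M_j$ as operators, $w_j(\psi^2)\le w_j(\psi1_S)$. This says that $\sigma\ge w_j(\psi1_{S^c})$, and so
$$\kappa+2\sigma\ge\kappa+2w_j(\psi1_{S^c})=w_j(|\psi-1_S|)\ge cF. \tag{4·7}$$
Here and below, $c$ depends only on $v$.

Let $S_t=\{\psi>t\}$, with $t$ uniform on $(0,1)$. The variable $v(S_t)$ has mean $v(\psi)$. The indicators $1\{\psi(x)>t\}$ are non-negatively correlated, so its variance is at least $c\sigma$. Moreover $v(\psi)=v(S)-\kappa+o(1)F$ as $j\to\infty$, and $\Phi'\ge\gamma$ on $[0,1]$ in case (a). Since $\Phi$ is quadratic,
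$$\int_0^1\Phi(v(S_t))\,dt\le\Phi(v(S))-\gamma\kappa-c\gamma\sigma+o(1)F\le\Phi(v(S))-c_0\gamma F$$
for large $j$. The last step uses (4·7), and $c_0\in(0,1)$ depends only on $v$.

Now $\beta_j(S)=\int_0^1\beta_{j-1}(S_t)\,dt$, and $S_t=S$ outside a set of $t$ of measure at most $F$. Therefore
$$s_j(S)\ge\int_0^1s_{j-1}(S_t)\,dt+c_0\gamma F\ge(1-F)_+\,s_{j-1}(S)+c_0\gamma F.$$
It follows that $(c_0\gamma-s_j(S))_+\le e^{-F_j(S)}(c_0\gamma-s_{j-1}(S))_+$. So $\liminf s_j(S)\ge c_0\gamma$ for every $S$ covered by the assumption. For the remaining sets, $s_j(S)=0$ whatever $\gamma$ is.

Replacing $\gamma$ by $(1-c_0/4)\gamma$ lowers $\Phi$ by at most $c_0\gamma/2$. The new value is therefore admissible, and we can repeat the argument. ∎

### 4·4 *Weak convergence of the MEM*

We can now prove the main result.

**Theorem 1** *Assume Hypotheses 1–3 and $D>0$, and let $(m_k)$ be any schedule. Then MEM converges if and only if every trap other than $\theta^*$ is joined to $\theta^*$ by a directed path of arrows (4·5). Moreover:*

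1. *If the condition fails and the global maximum is unique, then there is $\alpha>0$ such that $\limsup_kP\{H(\theta_k)\ge\alpha\}>0$ for every initial law.*
2. *If the condition holds and $\liminf_mm^{-1}\log n_m>0$, then $\|\mu_k-\pi_{m_k}\|\to0$.*
3. *The condition holds whenever $\sum_ke^{-bm_k}=\infty$ for some $b>D$.*

**Proof.** *Sufficiency.* An arrow leaves every non-empty $S\subset T_\alpha$ other than $T_0$. This is clear if $\theta^*\notin S$. Otherwise, reverse an arrow from $T_0\setminus S$ into $S$. By Lemma 7, there are infinitely many long stages and $\sum F_m(S)=\infty$ for all these sets.

The finite chain driven by the $M_m$ never increases its energy. By Lemma 8(a), it almost surely leaves each level $\alpha>0$, whenever it enters that level. So it reaches $T_0$. By Lemma 8(b), its law tends to the vector $v$ of the weights of $\pi_\infty$.

Apply Lemma 5(b) to a long stage $t$, then apply Lemma 6, and finally let $t\to\infty$. For any start of the MEM chain we obtain
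$$\Big\|\operatorname{Law}(\xi_{m+1})-\sum_{x\in T_0}v_x\pi_m^x\Big\|\to0\quad\text{along the long stages }m. \tag{4·8}$$

Now take any large $k$. Shorten stage $m_k$ so that it ends at time $k$. This does not change $\mu_k$, and Lemmas 3 and 6 are uniform in the schedule. Use (4·8) at the last long stage before stage $m_k$. There are two cases.

- The shortened stage is short. For each fixed $\varepsilon\in(0,\delta]$ and $x\in T_0$, Lemma 3 gives $\mu_k(R(x,\varepsilon))\ge v_x-o(1)$.
- The shortened stage is long. Its matrix $M$ is stochastic on $T_0$ and reversible for weights tending to $v$, so $vM=v+o(1)$. Lemma 6 then gives the same bound.

The sets $R(x,\varepsilon)$ shrink to $\{x\}$ as $\varepsilon\to0$. Hence $\mu_k\to\pi_\infty$.

*Necessity.* Suppose that some trap is not joined to $\theta^*$. Consider the traps that can be reached from it, itself included, and let $S$ consist of those with the lowest energy $\alpha$. Then $\theta^*\notin S$ and no arrow leaves $S$. By Lemma 7, $\sum F_m(S)<\infty$.

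Give $\xi_{t+1}$ the law $\pi_t^x$, with $x\in S$. Whether or not there are infinitely many long stages, Lemma 6 shows that for large $t$,
$$\limsup_k\mu_k\Big(\bigcup_{a\in S}B_a\Big)\ge1-\zeta_t-\sum_{m>t,\ m\text{ long}}F_m(S). \tag{4·9}$$
The right side tends to 1 as $t\to\infty$. For large $t$ we get $\liminf_k\mu_k(B_{\theta^*})<\pi_\infty(B_{\theta^*})$. Since $B_{\theta^*}$ is open, MEM does not converge.

*Assertion 1.* If the global maximum is unique, then $\alpha>0$, and $H\ge\alpha$ on the wells of $S$. Since $A_m\ge A_1^m$, there is $r_0>0$ such that each $qA_m$ is bounded below on $\{|\theta-\theta'|\le r_0\}$. As $\Theta$ is a convex body, after a fixed number of steps the law of the chain dominates a positive multiple of $\lambda$. For large $t$, the law of $\xi_{t+1}$ thus dominates a positive multiple of $\pi_t^x$, and (4·9) applies.

*Assertion 2.* The arrows do not depend on $\delta$, so we can choose $\delta$ such that all late stages are long. Then (4·8) gives $\|\operatorname{Law}(\xi_{m+1})-\pi_m\|\to0$. Also $\|\pi_m-\pi_{m+1}\|\le1-\pi_m(e^{-H})\to0$, and the distance to $\pi_{m+1}$ does not increase during stage $m+1$.

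*Assertion 3.* By (4·4), every trap $x\ne\theta^*$ has an arrow to $\theta^*$. ∎

**Remark 1.** If $D=0$, the sufficiency proof applies as soon as there are infinitely many long stages for some $\delta$. So MEM converges if $\sum_ke^{-bm_k}=\infty$ for some $b>0$. We make no claim of necessity in this case.

### 4·5 *The criterion for concave complete data log-likelihoods*

Missing data are often introduced so that the complete data problem becomes concave. In that case we can evaluate the capacities up to constant factors. Call $s\in\Theta$ *stationary* if $\nabla H(s)\cdot(\theta-s)\ge0$ for all $\theta\in\Theta$. At an interior point this means $\nabla H(s)=0$.

**Theorem 2** *Assume Hypotheses 1 and 2 with a fixed proposal, and the following conditions.*

1. *There is a measurable $\kappa(z)>0$ such that $\theta\mapsto\log f_\theta(z)+\kappa(z)|\theta|^2$ is concave for each $z$.*
2. *The energy $H$ is $C^2$ on $\Theta$ and has at least two local minima. Every stationary point is interior and has a non-singular Hessian.*
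3. *For all $\theta,\theta'$, $\int(\sqrt{h_\theta}-\sqrt{h_{\theta'}})^2dz\le C|\theta-\theta'|^2$.*

*Then Hypothesis 3 holds, $L$ is the mountain-pass height of $H$, and $D>0$. For every schedule,*
$$\text{MEM converges}\iff\sum_km_k^{-p/2}e^{-Dm_k}=\infty.$$
*In particular, a schedule $m_k=D^{-1}(\log k-\beta\log\log k)+O(1)$ gives convergence if and only if $\beta\ge p/2-1$.*

**Proof.** *Step 1: the barriers.* Put $\theta_t=(1-t)\theta+t\theta'$ and $\sigma=t(1-t)|\theta-\theta'|^2$. By Condition 1,
$$\rho_t\le g(\theta_t)\int h_{\theta_t}e^{-\sigma\kappa}dz\le g(\theta_t)\Big(1-c\sigma\int h_{\theta_t}(\kappa\wedge1)\,dz\Big).$$
The last integral is a positive continuous function of $\theta_t$. Hence
$$W(\theta,\theta')\ge H(\theta_t)+c\,t(1-t)|\theta-\theta'|^2,\qquad 0\le t\le1. \tag{4·10}$$
Thus $W$ is at least the maximum of $H$ on the segment $[\theta,\theta']$, and $L$ is the mountain-pass height.

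The stationary points form a closed discrete set, which is therefore finite. Each local minimum is regular, hence strict, and so is a trap. Distinct traps have distinct densities, since $f_x=f_{x'}$ would give $W(x,x')=H(x)$, contrary to (4·10). So Hypothesis 3 holds and $D>0$.

Fix traps $x\ne x'$ and put $\ell=L(x,x')$. We shall prove that
$$c\,m^{-p}e^{-m\ell}\le\operatorname{cap}_m(x,x')\le C\,m^{-p}e^{-m\ell}\quad\text{for large }m. \tag{4·11}$$

Let $\Lambda>0$ be a Lipschitz constant of $\nabla H$, and let $\Gamma\theta$ be the projection of $\theta-\Lambda^{-1}\nabla H(\theta)$ on $\Theta$. The map $\Gamma$ is continuous, and its fixed points are the stationary points. The projection satisfies $\nabla H(\theta)\cdot(\Gamma\theta-\theta)\le-\Lambda|\Gamma\theta-\theta|^2$, whence
$$H\big(\theta+t(\Gamma\theta-\theta)\big)\le H(\theta)-\tfrac12t\Lambda|\Gamma\theta-\theta|^2,\qquad 0\le t\le1. \tag{4·12}$$
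In particular, $\Gamma$ maps each component of $\{H<\ell\}$ into itself.

*Step 2: the upper bound.* Let $U$ be the component containing $x$, and set $R=\Gamma^{-1}(U)$. Then $R$ contains $B_x$ and is disjoint from $B_{x'}$. If $\xi\in\partial R$, then $\Gamma\xi\in\partial U$, so $H(\Gamma\xi)=\ell$. By (4·12), $H(\xi)\ge\ell+c|\Gamma\xi-\xi|^2$.

Let $\Sigma$ be the set of stationary points in $\partial R$. They have energy $\ell$. The set $\Sigma$ is not empty, since otherwise every path from $x$ to $x'$ would reach the height $\ell+c$. Near $s\in\Sigma$ we have $|\Gamma\xi-\xi|=\Lambda^{-1}|\nabla H(\xi)|\ge c|\xi-s|$. By compactness,
$$H(\xi)\ge\ell+c\operatorname{dist}(\xi,\Sigma)^2\quad\text{on }\partial R.$$

Let $\theta\in R$ and $\theta'\notin R$. The segment between them contains a point $\xi=\theta_{t_0}$ of $\partial R$. Let $s\in\Sigma$ be nearest to $\xi$, and put $a=|\xi-s|$ and $r=|\theta-\theta'|$. Inequality (4·10) at $t_0$ gives $W(\theta,\theta')\ge\ell+ca^2$.

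Next fix a small $\tau>0$, and choose $t\in[\tau,1-\tau]$ with $|t-t_0|\le\tau$. Since $H(\theta_t)\ge\ell-\frac12\Lambda|\theta_t-s|^2$, inequality (4·10) at $t$ gives
$$W(\theta,\theta')\ge\ell-\Lambda a^2+(c\tau/2-\Lambda\tau^2)r^2.$$
For small $\tau$ the coefficient of $r^2$ is positive. A suitable convex combination of the two bounds gives $W\ge\ell+c(a^2+r^2)$, and therefore
$$W(\theta,\theta')\ge\ell+c\big(|\theta-s|^2+|\theta'-s|^2\big).$$
Integrating $A_m\le e^{-mW}$ over $R\times R^c$, we get $\mathcal E_m(1_R)\le Cm^{-p}e^{-m\ell}$.

*Step 3: the lower bound.* Let $\bar u(\theta)$ be the $\lambda$-average of $u$ over the points of $\Theta$ within distance $m^{-1/2}$ of $\theta$. This set has measure of order $m^{-p/2}$. Write $\theta\sim\theta'$ if there is a $C$ such that
$$|\bar u(\theta)-\bar u(\theta')|^2\le Cm^pe^{m\ell}\mathcal E_m(u)\quad\text{for all }u\text{ and all large }m.$$
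This is an equivalence relation. By (4·1), points in the same component of $\{H<\ell\}$ are equivalent.

The uniform law defining $\bar u(x)$ has a bounded density with respect to $\pi_m^x$. So (4·3) gives
$$|\bar u(x)-\pi_m^x(u)|^2\le e^{m(H(x)+o(1))}\mathcal E_m(u), \tag{4·13}$$
and likewise at $x'$. As $H(x),H(x')<\ell$, it remains to prove that $x\sim x'$.

Let $s$ be a stationary point of energy $\ell$ that is not a local minimum. Write nearby points as $s+a+b$, with $a$ and $b$ in the negative and positive spectral subspaces of $\nabla^2H(s)$. For small $r$, on $\{|a|,|b|\le2r\}$ the function $H$ is concave in $a$ and
$$H\le\ell-c_1|a|^2+C_1|b|^2. \tag{4·14}$$
Choose $\vartheta\in(0,1)$ with $C_1\vartheta^2<c_1$, and let $O_s=\{|a|<r,\ |b|<\vartheta r\}$.

Take a point of $O_s\cap\{H<\ell\}$. By concavity, we can move $a$ along a ray without increasing $H$ until $|a|=r$. By (4·14), we can then move $b$ to 0 inside $\{H<\ell\}$. So the point is equivalent to $s+re$ for some unit vector $e$ in the negative subspace.

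We claim that $s+re\sim s$. For probability densities, the Cauchy–Schwarz inequality gives $\int\varphi\wedge\varphi'\ge\frac12(\int\sqrt{\varphi\varphi'})^2$. With Condition 3, this yields
$$A_m(\theta,\theta')\ge\tfrac12e^{-m(H(\theta)\vee H(\theta'))}\Big(\int\sqrt{h_\theta h_{\theta'}}\Big)^{2m}\ge ce^{-m(H(\theta)\vee H(\theta'))}$$
for $|\theta-\theta'|\le3m^{-1/2}$ and large $m$. Put $l=\lceil r\sqrt m\rceil$ and $s_j=s+(j/l)re$ for $0\le j\le l$. By (4·14), $mH\le m\ell-cj^2+C$ on the balls of radius $m^{-1/2}$ about $s_j$ and $s_{j+1}$. Restricting $\mathcal E_m$ to the product of these balls gives
$$|\bar u(s_j)-\bar u(s_{j+1})|^2\le Cm^pe^{m\ell-cj^2}\mathcal E_m(u).$$
Taking square roots and summing over $j$ proves the claim. Hence all points of $O_s\cap\{H<\ell\}$ are equivalent.

If $s$ is a local minimum of energy $\ell$, let $O_s$ be an open neighbourhood that does not meet $\{H<\ell\}$. We take all the $O_s$ disjoint. By (4·12), the open set $O=\{H<\ell\}\cup\bigcup_sO_s$ contains $\Gamma(\{H\le\ell\})$. By compactness it contains $\Gamma(\{H\le\ell+\varepsilon\})$ for some $\varepsilon>0$.

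Apply $\Gamma$ to a path from $x$ to $x'$ in $\{H\le\ell+\varepsilon\}$. The result is a path from $x$ to $x'$ in $O$. So $x$ and $x'$ are linked by a finite chain of overlapping sets, each of which is a component of $\{H<\ell\}$ or one of the $O_s$. Every overlap of two distinct such sets lies in $\{H<\ell\}$. Hence $x\sim x'$, and (4·11) is proved.

*Step 4: the series.* By Laplace's method, $V_m(x)$ is of order $m^{-p/2}e^{-mH(x)}$. By (4·11), for $H(x')\le H(x)$ there is an arrow $x\to x'$ exactly when
$$\sum_km_k^{-p/2}e^{-m_k[L(x,x')-H(x)]}=\infty.$$
If (1·2) holds, every trap $x\ne\theta^*$ therefore has an arrow to $\theta^*$.

Conversely, let the trap $x$ attain $D$, and suppose that a path of arrows leads from $x$ to $\theta^*$. By (3·4), one of its arrows $a\to b$ has $L(a,b)\ge L(x,\theta^*)$. Also $H(a)\le H(x)$. So $L(a,b)-H(a)\ge D$, and (1·2) holds. Theorem 1 now gives the equivalence.

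For the schedules in the last assertion, the terms of (1·2) are of order $k^{-1}(\log k)^{\beta-p/2}$. ∎

**Remark 2.** The modulus $\kappa(z)$ need not be bounded below. Condition 3 holds if $h_\theta$ is smooth in $\theta$ with bounded Fisher information. Inequality (4·10) shows that in these models a wide proposal cannot lower the barriers, even if it can reach the global maximum in one step. Theorem 2 also shows that a condition of Hajek's form, $\sum_ke^{-Dm_k}=\infty$, is not sufficient for MEM in any dimension.

## 5 Examples

In both examples the proposal is a fixed Gaussian random walk, with moves out of $\Theta$ rejected.

### Example 1: a Student location model

This is the first example of [GY], taken from Arslan *et al.* (1993). The data are $y=(-20,1,2,3)$, and we take $\Theta=[-30,30]$, which contains the starting values used there. Up to terms free of $\theta$,
$$\log f_\theta(z)=-\frac12\sum_{i=1}^4z_i(y_i-\theta)^2,\qquad H(\theta)=0.525\sum_{i=1}^4\log\{0.05+(y_i-\theta)^2\}.$$

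Condition 1 of Theorem 2 holds with $\kappa(z)=\frac12\sum_iz_i$. The density $h_\theta$ is a product of Gamma densities with a fixed shape and smooth positive rates, so Condition 3 holds. The energy has four local minima, near $-19.993$, $1.086$, $1.997$ and $2.906$, the third being global. They are separated by three local maxima. The numerator of $H'$ has degree seven, so these are all its zeros and they are simple. Since $H'(-30)<0<H'(30)$, Condition 2 holds.

The largest depth belongs to the minimum at $-19.993$, whose pass lies near $-14.52$. Numerical evaluation gives
$$D\simeq2.456,\qquad \max H-\min H\simeq12.9.$$
The schedule $m_k=\lceil b\log(k+2)\rceil$ therefore gives convergence if and only if $b\le1/D\simeq0.407$. For larger $b$ it fails from every starting value. The experiment in [GY] used $b=1/3$, which is thus justified. By (3·6), condition (1·1) requires $b<0.08$.

Now take the product of $p$ copies of this model, on $[-30,30]^p$. The conditions of Theorem 2 still hold. The constant $D$ is unchanged: moving one coordinate at a time gives the upper bound, and the trap with a single coordinate at $-19.993$ and the others at $1.997$ gives the lower bound. The borderline value $b=1/D$ gives convergence for $p\le2$, and fails from every starting value for $p\ge3$.

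### Example 2: a barrier crossed by one jump

Let $Y\sim\mathcal N(\theta^2,1/2)$ and $Z\sim\mathcal N(\theta,1)$ be independent, with $y=1$ and $\Theta=[-2,2]$. Then $H(\theta)=(\theta^2-1)^2$. Hypotheses 1–3 hold, the traps are $\pm1$, and the mountain pass has height 1. Formula (3·1) becomes
$$W(\theta,\theta')=\max_{0\le t\le1}\big[(1-t)H(\theta)+tH(\theta')+\tfrac12t(1-t)(\theta-\theta')^2\big].$$

For $\theta\le0\le\theta'$, write $\theta=w-r$ and $\theta'=w+r$, with $|w|\le r$. Taking $t=1/2$,
$$W\ge\tfrac7{16}+(r^2-\tfrac34)^2+w^2(6r^2+w^2-2).$$
If $r^2\le1/3$, the last two terms add up to at least $\frac{25}{144}-\frac16>0$. If $r^2>1/3$, both are non-negative. With $a=\sqrt3/2$ it follows that
$$W(\theta,\theta')\ge\tfrac7{16}+c\big(|\theta+a|^2+|\theta'-a|^2\big),\qquad W(-a,a)=\tfrac7{16}.$$
Since $L(a,1)=L(-a,-1)=1/16$, we obtain $D=L(-1,1)=7/16$.

Near $(-a,a)$ the optimal $t$ is close to $1/2$ and $W$ is smooth. The sum $S_m$ in (3·2) is then $\mathcal N(0,m(\theta-\theta')^2)$, so $A_m$ is of order $m^{-1/2}e^{-mW}$ there. The test function $1_{[-2,0]}$ gives $\operatorname{cap}_m(-1,1)\le Cm^{-3/2}e^{-7m/16}$.

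In the other direction, $W\le7/16+C/m$ on the product of the intervals of radius $m^{-1/2}$ about $-a$ and $a$. Hence
$$|\bar u(-a)-\bar u(a)|^2\le Cm^{3/2}e^{7m/16}\mathcal E_m(u).$$
By (4·1) and the argument for (4·13), $|\bar u(\pm a)-\pi_m^{\pm1}(u)|^2\le e^{m(1/16+o(1))}\mathcal E_m(u)$. So the capacity is of exact order $m^{-3/2}e^{-7m/16}$, while $V_m(\pm1)$ is of order $m^{-1/2}$. By Theorem 1, MEM converges to $\frac12(\delta_{-1}+\delta_1)$ if and only if
$$\sum_km_k^{-1}e^{-7m_k/16}=\infty.$$
Without concavity, the barrier can thus lie strictly between zero and the mountain-pass depth, and the power of $m_k$ need not be $-p/2$.

## References

Arslan, O., Constable, P.D.L. and Kent, J.T. (1993). Domains of convergence for the EM algorithm: a cautionary tale in a location estimation problem. *Statistics and Computing*, **3**, 103–108.

Bélisle, C.J.P. (1992). Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$. *Journal of Applied Probability*, **29**, 885–895.

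Bovier, A., Eckhoff, M., Gayrard, V. and Klein, M. (2004). Metastability in reversible diffusion processes I: sharp asymptotics for capacities and exit times. *Journal of the European Mathematical Society*, **6**, 399–424.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, **23**, 493–507.

Delyon, B., Lavielle, M. and Moulines, E. (1999). Convergence of a stochastic approximation version of the EM algorithm. *Annals of Statistics*, **27**, 94–128.

Dempster, A.P., Laird, N.M. and Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, **39**, 1–38.

Doucet, A., Godsill, S.J. and Robert, C.P. (2002). Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, **12**, 77–84.

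Gaetan, C. and Yao, J.-F. (2002). A Metropolis version of the EM algorithm. Preprint, 1 February 2002.

Gaetan, C. and Yao, J.-F. (2003). A multiple-imputation Metropolis version of the EM algorithm. *Biometrika*, **90**, 643–654.

Haario, H. and Saksman, E. (1991). Simulated annealing process in general state space. *Advances in Applied Probability*, **23**, 866–893.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research*, **13**, 311–329.

Holley, R., Kusuoka, S. and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *Journal of Functional Analysis*, **83**, 333–347.

Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, **115**, 553–569.

Jacquier, E., Johannes, M. and Polson, N. (2007). MCMC maximum likelihood for latent state models. *Journal of Econometrics*, **137**, 615–640.

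Johansen, A.M., Doucet, A. and Davy, M. (2008). Particle methods for maximum likelihood estimation in latent variable models. *Statistics and Computing*, **18**, 47–57.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, **4**, 359–412.

Miclo, L. (1995). Une étude des algorithmes de recuit simulé sous-admissibles. *Annales de la Faculté des Sciences de Toulouse*, **4**, 819–877.

Touri, B. and Nedić, A. (2014). Product of random stochastic matrices. *IEEE Transactions on Automatic Control*, **59**, 437–448.

Trouvé, A. (1996). Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms. *Annales de l'Institut Henri Poincaré B*, **32**, 299–348.

Wang, Y. and Zhu, L. (2026). Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186.

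Wei, G.C.G. and Tanner, M.A. (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *Journal of the American Statistical Association*, **85**, 699–704.
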